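\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bfix}{B(n,\ell,\underline{\eta})}

\begin{document}

\title{A Short Proof for Locating a Fixed-Length Burst via Nonadaptive Semiquantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of locating $\ell$ consecutive positives among $n$ items with nonadaptive tests whose counts are quantized by thresholds $\eta_1<\dots<\eta_s$. For a family of parameters with $\ell=\Omega(\eta_s\log\eta_s)$, Li, Gabrys, Sima, Shomorony and Milenkovic showed that roughly $\frac{\ell}{2\eta_s}+\log_{s+1}\frac{n-\ell+1}{\ell}$ tests suffice. We give a short, self-contained proof that covers all of their parameters and never uses more tests. Each coarse test takes a prefix of every segment of $\ell$ items, and each fine test is built from every second element of a periodic set. The same argument shows that, for arbitrary thresholds with $\ell>2(2\eta_s-1)\lceil\log_2 2\eta_s\rceil$ and $n\ge2\ell$, it is enough to use $\lceil\frac{\ell}{2\eta_s-1}\rceil+\lceil\log_{s+1}\frac{n-\ell+1}{\ell}\rceil$ tests.
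\end{abstract}

\section{Introduction}

Group testing, which goes back to Dorfman~\cite{dorfman}, finds the positive items of a population by testing pools of items. A scheme is \emph{nonadaptive} if all pools are fixed before any outcome is seen. Colbourn~\cite{colbourn} studied ordered populations whose positives form one \emph{burst} of at most $\ell$ consecutive items, and showed that $\Theta(\ell+\log n)$ nonadaptive tests are necessary and sufficient. His scheme locates the burst approximately, by assigning Gray codewords to segments of items, and then exactly, by periodic tests. Later designs appear in~\cite{muller,bui}.

In semiquantitative group testing (SQGT), due to Emad and Milenkovic~\cite{emad}, a test reports how many of the thresholds $\eta_1<\dots<\eta_s$ are reached by the number of positives in the pool. Li \emph{et al.}~\cite{li} combined the two models. Their main theorem~\cite[Thm.~4]{li} states that a burst of known length $\ell$ can be found with roughly
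\begin{equation}\label{nominal}
\frac{\ell}{2\eta_s}+\log_{s+1}\frac{n-\ell+1}{\ell}
\end{equation}
tests, a quantity within a factor of two of their lower bound. Precisely, they assume that
\begin{equation}\label{params}
\eta_s=2^{h-1}+2,\qquad \ell=c2^h+1,\qquad c>2(h+1)
\end{equation}
for positive integers $c,h$. They stack a \emph{sketch} of $\lceil\log_{s+1}\frac{n-\ell+1}{\ell}\rceil$ tests, which separates distant bursts, on a \emph{refinement} of $c=\frac{\ell-1}{2\eta_s-4}$ tests, which separates nearby ones. We know of no other proof of this theorem.

We keep the two-part plan and simplify both parts.
\begin{enumerate}
\item The sketch of~\cite{li} produces a prescribed outcome for every burst. This takes a matrix recursion, which for $s<\ell$ needs truncations at each level and a calculation that is omitted there. We let the outcome be \emph{either} of two neighboring Gray codewords. One formula then defines the tests, and monotonicity proves them correct.
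\item The refinement of~\cite{li} is obtained by splitting the column differences of an auxiliary matrix by sign and altering one column. It is verified by telescoping sums and a count of runs in a Gray code. We use a parity observation instead: if a test takes every second element of an $\ell$-periodic set with $2\eta_s-1$ elements per period, then its count alternates between $\eta_s-1$ and $\eta_s$. The periodic sets come from one explicit coloring of the integers.
\end{enumerate}
The proof also removes the arithmetic restrictions in~\eqref{params}. Whenever $\ell>2(2\eta_s-1)\lceil\log_2 2\eta_s\rceil$, our refinement needs only $\lceil\frac{\ell}{2\eta_s-1}\rceil$ tests. Our sketch separates bursts from distance $2\ell$ on, rather than from $\ell+2$ as in~\cite{li}. This costs nothing, since the refinement handles all smaller distances. We do not treat the separate results of~\cite{li} on the saturation model.

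Several ideas are borrowed. The lower bound and the use of an $(s+1)$-ary Gray code are from~\cite{li}, building on~\cite{colbourn}. From~\cite{li} we also take the ideas of holding the counts of $2\ell$-periodic tests at $\eta_s-1$ or $\eta_s$, and of balancing these tests by cyclically shifting a marked Gray code. Our coloring applies such shifts to the ruler sequence, the standard unique-maximum (and hence odd) coloring of a path; see~\cite[Claim~3.1]{ckp}. Its symmetry is that of single-track Gray codes built from self-dual words~\cite{se}. No result of these papers is assumed below.

Section~II fixes the model, Section~III recalls the lower bound with its proof, and Section~IV contains the constructions.

\section{Problem Formulation}

All intervals consist of integers. The items are $0,\dots,n-1$, and $N=n-\ell+1\ge1$.

\underline{Bursts}: The burst with \emph{head} $i\in[0,N)$ is the interval $[i,i+\ell)$. The \emph{distance} between the bursts with heads $i$ and $i'$ is $|i-i'|$.

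\underline{SQGT measurements}: Fix integers $0=\eta_0<\eta_1<\dots<\eta_s$, where $s\ge1$. A \emph{test} is a set $P$ of items. Its \emph{count} on the burst with head $i$ is $|P\cap[i,i+\ell)|$, and its \emph{outcome} is the largest $a$ such that $\eta_a$ is at most the count. We describe tests as subsets of $\Z$; elements outside $[0,n)$ lie in no burst and are discarded.

\begin{definition}
A family of tests \emph{separates} two bursts if some test has different outcomes on them. It \emph{solves} $\Bfix$ if it separates every two distinct bursts.
\end{definition}

Throughout, we write
\[
d=\max\bigl\{0,\lceil\log_{s+1}(N/\ell)\rceil\bigr\},
\]
and $\nu(r)$ is the exponent of $2$ in the positive integer $r$. We need two classical facts.

\begin{fact}[Gray code]\label{gray}
The words of $\{0,\dots,s\}^d$ can be listed, once each, so that neighbors differ in exactly one coordinate, and there by one. Indeed, write the list for length $d-1$ a total of $s+1$ times, alternately forwards and backwards, and prefix the successive copies with $0,\dots,s$.
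\end{fact}

\begin{fact}[Ruler sequence]\label{ruler}
On a nonempty finite interval of positive integers, $\nu$ attains its maximum only once. Indeed, between two odd multiples of $2^j$ lies a multiple of $2^{j+1}$.
\end{fact}

\section{Lower Bounds}

The following bound and its argument are from~\cite[Thm.~1]{li}. We make explicit the assumption $n\ge2\ell$ used there.

\begin{theorem}\label{lower}
If $n\ge2\ell$, the number of tests needed to solve $\Bfix$ is at least
\[
\Lambda=\max\bigl\{\lceil\log_{s+1}N\rceil,\ \lceil\ell/(2\eta_s)\rceil\bigr\}.
\]
\end{theorem}
\begin{IEEEproof}
The $N$ bursts need distinct outcome vectors, which gives the first term. Suppose that a test $P$ separates the heads $i$ and $i+1$, where $0\le i<\ell$. The two counts then differ by one, and neither exceeds $\eta_s$. If the count falls, $i$ is among the last $\eta_s$ elements of $P\cap[0,\ell)$. If it rises, $i+\ell$ is among the first $\eta_s$ elements of $P\cap[\ell,2\ell)$. So each test separates at most $2\eta_s$ of these $\ell$ pairs.
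\end{IEEEproof}

\section{Main Results}

We state the sketch, the refinement and their combination, and then prove them in that order.

\begin{theorem}[Sketch]\label{sketch}
If $\eta_s\le\ell$, there are $d$ tests that separate all bursts at distance at least $2\ell$.
\end{theorem}

\begin{theorem}[Refinement]\label{refine}
Let $T,H,c$ be positive integers such that $T$ is odd and
\[
T\le2\eta_s-1\le\ell\le cT,\qquad T<2^H,\qquad c>2H.
\]
There are $c$ tests that separate all distinct bursts at distance less than $2\ell$. They use only the threshold $\eta_s$.
\end{theorem}

\begin{theorem}\label{main}
An explicit family of $m$ tests solves $\Bfix$ in each of the following cases.
\begin{enumerate}
\item[(a)] The parameters satisfy~\eqref{params}, and
\[
m=\frac{\ell-1}{2\eta_s-4}+d.
\]
\item[(b)] We have $\ell>2(2\eta_s-1)\lceil\log_2 2\eta_s\rceil$, and
\[
m=\Bigl\lceil\frac{\ell}{2\eta_s-1}\Bigr\rceil+d.
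\]
\end{enumerate}
If moreover $n\ge2\ell$, then~\eqref{nominal} is at most $2\Lambda$, and $m/\Lambda$ is less than $2+\frac{2}{\eta_s-2}$ in case~(a) and less than $2+\frac1{2\eta_s-1}$ in case~(b).
\end{theorem}

\begin{remark}
Case~(a) is the main theorem of~\cite{li}, with the exact number of tests used there. In both papers the factor $2$ applies to the approximate count~\eqref{nominal}, and the bound on $m/\Lambda$ tends to $2$ as $\eta_s$ grows. For example, when $\eta_s=3$, the first term of~\eqref{nominal} is $\ell/6$. The refinement of~\cite{li} then has $(\ell-1)/2$ tests, while ours has $\lceil\ell/5\rceil$ for every $\ell>30$.
\end{remark}

\subsection{Proof of Theorem~\ref{sketch}}

Let $g_0,\dots,g_{K-1}$ be the list of Fact~\ref{gray}, where $K=(s+1)^d\ge N/\ell$, and put $g_K=g_{K-1}$. For each coordinate $p$, take the test
\[
S_p=\{k\ell+r:\ 0\le k\le K,\ \ 0\le r<\eta_{g_k(p)}\}.
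\]
Consider a burst with head in $[k\ell,(k+1)\ell)$, so that $k<K$. It consists of exactly one of $k\ell+r$ and $(k+1)\ell+r$ for each $r\in[0,\ell)$. Both of these items lie in $S_p$ if $r$ is below both $\eta_{g_k(p)}$ and $\eta_{g_{k+1}(p)}$, and neither does if $r$ is below neither. The count therefore lies between these two thresholds, and the outcome lies between $g_k(p)$ and $g_{k+1}(p)$, inclusive. By Fact~\ref{gray}, the outcome vector is $g_k$ or $g_{k+1}$.

A burst at least $2\ell$ further right has outcome vector $g_{k'}$ or $g_{k'+1}$ for some $k'$ with $k+2\le k'<K$. Neither word equals $g_k$ or $g_{k+1}$. \hfill$\blacksquare$

\begin{example}
For $\underline{\eta}=(1,2,4)$, $\ell=6$ and $n=29$, the sketch is the single row
\[
000000\ \ 100000\ \ 110000\ \ 111100\ \ 11110 .
\]
\end{example}

\subsection{Proof of Theorem~\ref{refine}}

The first lemma turns a periodic set into a test.

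\begin{lemma}\label{alternate}
Let $A\subseteq\Z$ be a union of $2w-1$ residue classes modulo $\ell$, where $1\le w\le\eta_s$ and $2\eta_s-1\le\ell$. There is a test, with all counts in $\{\eta_s-1,\eta_s\}$, that separates the heads $i<i'$ whenever $|A\cap[i,i')|$ is odd.
\end{lemma}
\begin{IEEEproof}
Number the elements of $A$ consecutively in increasing order. The test consists of the even-numbered ones, together with $\eta_s-w$ whole residue classes outside $A$. These classes exist because $\ell-(2w-1)\ge2(\eta_s-w)$.

A burst contains one element of each added class and $2w-1$ consecutive elements of $A$. Its count is thus $\eta_s$ if the first of the latter is even-numbered, and $\eta_s-1$ otherwise. Moving the head from $i$ to $i'$ raises the number of this first element by $|A\cap[i,i')|$.
\end{IEEEproof}

The second lemma supplies the sets.

\begin{lemma}\label{color}
Let $T<2^H$ be a positive odd integer, let $c>2H$, and put $L=cT$. There is an $L$-periodic coloring of $\Z$ with $c$ colors, each occurring $T$ times per period, such that every interval $I$ with $0<|I|<2L$ contains some color an odd number of times.
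\end{lemma}
\begin{IEEEproof}
Set $\nu(0)=H$, and note that $\nu(r)<H$ for $1\le r\le T$. For $0\le r<T$, say that the position $bT+r$ has \emph{block} $b$ and \emph{offset} $r$. Give it the \emph{label}
\[
b+\nu(r),
\]
and let its color be its label modulo $c$. Thus a label $v$ occurs once at each offset $r$, namely in block $v-\nu(r)$. A shift by $T$ adds one to all labels. Hence the coloring has period $L$, and any $L$ consecutive positions contain each color once per offset, that is, $T$ times.

If $|I|>L$, replace $I$ by the $2L-|I|$ positions that follow it. This preserves the parity of every color, since two periods contain each color $2T$ times. So assume $|I|\le L$. After a shift by a multiple of $T$, the interval starts in block $0$ and ends in some block $k$, and its labels lie in $[0,k+H]$.

\emph{Case $k\le H$.} Distinct labels in $I$ have distinct colors, as $2H<c$, so it suffices to find a label that occurs once. If $kT\in I$, the label $k+H$ does. Otherwise $I\subseteq[1,T)$, and Fact~\ref{ruler} applies.

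\emph{Case $k\ge H+2$.} The interval contains blocks $1,\dots,H+1$, hence all $T$ occurrences of the label $H+1$. Since $|I|\le L$, the color of this label occurs exactly $T$ times, and $T$ is odd.

\emph{Case $k=H+1$.} Let $I$ end at offset $r$, and let $2^ju$, with $u$ odd, maximize $\nu$ on $(r,T]$. Then $j<H$, and by Fact~\ref{ruler} there is no other multiple of $2^j$ in $(r,T]$. At offset $y$, the label $k+j$ lies in block $k+j-\nu(y)\ge1$. This occurrence is in $I$ exactly when $\nu(y)>j$, or $\nu(y)=j$ and $y\le r$. These offsets are $0,2^j,\dots,(u-1)2^j$, so the label occurs $u$ times. No other label in $[0,2H+1]$ has the same color, because $1\le k+j\le2H<c$.
\end{IEEEproof}

To prove Theorem~\ref{refine}, take this coloring and assign each position $x\in\Z$ to the item $\lfloor x\ell/L\rfloor$, regarding every integer as an item. Since $L\ge\ell$, each item receives a nonempty interval of positions. The interval of item $i+\ell$ is that of item $i$ shifted by $L$.

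Let $A_p$ be the set of items that receive the color $p$ an odd number of times. This set is $\ell$-periodic. Any $\ell$ consecutive items receive the color $p$ exactly $T$ times in total, so $A_p$ consists of an odd number of residue classes, at most $T\le2\eta_s-1$. Apply Lemma~\ref{alternate} to each of the $c$ sets $A_p$.

If $0<i'-i<2\ell$, the items of $[i,i')$ together receive an interval $I$ with $0<|I|<2L$. Some color $p$ occurs in $I$ an odd number of times. Then $|A_p\cap[i,i')|$ is odd, and the test for $A_p$ separates the heads $i$ and $i'$. \hfill$\blacksquare$

\begin{example}
Let $\eta_s=2$, $T=3$, $H=2$, $c=5$ and $\ell=L=15$. One period of the coloring is
\[
201\ \ 312\ \ 423\ \ 034\ \ 140 .
\]
The color $2$ occupies $0,5,7,15,20,22$ modulo $30$, and every second element gives the test $\{0,7,20\}+30\Z$. This test and its shifts by $3,6,9,12$ determine the head modulo $30$.
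\end{example}

\subsection{Proof of Theorem~\ref{main}}

Together, the tests of Theorems~\ref{sketch} and~\ref{refine} separate all distinct bursts, so $c+d$ tests suffice whenever Theorem~\ref{refine} applies.

In case~(a), take $T=2^h+1$, $H=h+1$ and the given $c$. Then $T<2^H$, $c>2H$, and
\[
T\le 2\eta_s-1=2^h+3\le\ell=c2^h+1\le cT.
\]
In case~(b), take $T=2\eta_s-1$, $H=\lceil\log_2 2\eta_s\rceil$ and $c=\lceil\ell/T\rceil$. Then $T<2^H$ and $\ell\le cT$. The hypothesis reads $\ell>2HT$, which gives $T\le\ell$ and $c>2H$.

Finally, let $n\ge2\ell$. Each term of~\eqref{nominal} is at most $\Lambda$. In both cases $N>\ell\ge s+1$, so $d\le\Lambda-1$. The bounds on $m/\Lambda$ now follow from $\ell\le2\eta_s\Lambda$. \hfill$\blacksquare$

\end{document}
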